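# Learning Global Probabilistic Explanations with Dependent Features

Claude

*Autonomous unpublished manuscript*

## Abstract

A global probabilistic explanation of a black-box classifier is a set of at most $k$ features that determines its prediction as often as possible. Near-optimal explanations can be found in fixed-parameter time when the features are independent, and the corresponding question for Bayesian networks and probabilistic circuits was left open. We answer it through the *information width* of a distribution: the least $w$ such that the features can be split recursively into groups, each sharing mutual information at most $w$ with all other features. Our explainer returns a set whose relevance is within $\epsilon$ of optimal, and is fixed-parameter tractable in $k$, $w$, $1/\epsilon$ and the alphabet size. It uses only classifier queries and conditional samples, and is given neither a model nor a decomposition. It therefore covers all Bayesian networks of bounded treewidth, with latent variables and arbitrary tables, all structured circuits of bounded width, and all distributions within bounded Kullback–Leibler divergence of these. Under a standard complexity assumption, the range of the result is sharp: with $d$ features, the problem is fixed-parameter tractable at width $o(\ln\ln d)$, and is not at width $\gamma\ln\ln d$ for any $\gamma>0$.

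## 1 Introduction

Classifiers now take part in decisions that must be justified to the people they affect. One of the simplest justifications studied in explainable artificial intelligence is a short list of features that nearly settles the prediction [21, 25]. Given a classifier $f$ on $d$ features and a distribution $\mathcal D$, the *local relevance* of a set $K\subseteq[d]$ at an instance $x$ is

$$\mathbb P_{z\sim\mathcal D(\cdot\mid z_K=x_K)}[f(z)=f(x)].\tag{1}$$

To describe the classifier as a whole, one averages over $x$ and obtains the *global relevance* [2, 14]:

$$\mathbb P_{x\sim\mathcal D,\ z\sim\mathcal D(\cdot\mid z_K=x_K)}[f(z)=f(x)].\tag{2}$$

The task is to maximize (2) over sets of size at most $k$. Exhaustive search examines about $d^k$ sets. The question is when the exponent of $d$ can be made independent of $k$.

Koriche and Bounia [14] achieve this for product distributions with at most $c$ values per feature. They find an $\epsilon$-optimal set in time polynomial in $d$ and $(ck/\epsilon)^k$, and leave open the case of Bayesian networks and probabilistic circuits. We know of no such algorithm even for Markov chains or for mixtures of two product distributions.

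Dependence changes the nature of the problem. Suppose a triage model reads ten laboratory values that all tend to rise during an infection. The single feature that best determines its output may be body temperature, which the model never reads. Thus features of small influence cannot be discarded, as they are in the product case. Fourier methods also meet an obstacle: in the basis induced by a Bayesian network, even one literal can have exponential spectral norm [12].

We show that independence can be replaced by a bound on how much information crosses a hierarchy of cuts. The *information width* $w$ of $\mathcal D$ is the least value such that, in some binary tree over the features, the features under each node have mutual information at most $w$ with the rest. Our main result (Theorem 1) is an algorithm that finds an $\epsilon$-optimal explanation of size at most $k$, for every $\mathcal D$ and every black-box $f$, in time

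$$\exp\!\big(c^{O(k)}e^{O(k^4(w+1)/\epsilon)}\big)\cdot\mathrm{poly}(d).$$

It accesses $\mathcal D$ only by conditional sampling, the operation that already appears in (2). It is told neither the tree nor $w$. On a Bayesian network of treewidth $t$, the same algorithm runs in time $(2/\epsilon)^{k^3c^{O(t+1)}}\mathrm{poly}(d)$, and a similar bound holds for structured circuits. No positivity, mixing or faithfulness condition is needed.

The analysis starts from the fact that a label is one bit. However complicated $f$ is, revealing its output adds at most one bit of information across any cut. We deduce that a group of features sharing little information with the rest contains a small subset that can stand in for the whole group in every explanation. The remaining difficulty is that the tree is unknown. We show that crude cuts, found by submodular minimization, suffice to shrink the set of candidate features by a factor $d^{\Omega(1/k^2)}$. The number of rounds, and hence the accumulated error, is then independent of $d$.

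We complement the algorithm with lower bounds (Theorem 2 and Corollary 3), assuming that $k$-Clique has no randomized fixed-parameter algorithm. The doubly exponential dependence on $w$ and on $t$ is necessary, and tractability ends at information width of order $\ln\ln d$. For Bayesian networks with latent variables, a minor-closed class of structures is tractable exactly when it has bounded treewidth.

## 2 Related Work

Maximizing local relevance is hard for neural networks [25] and decision trees [1]. Under the uniform distribution, efficient algorithms exist if larger explanations are accepted [4]. For probabilistic circuits, Wang, Khosravi and Van den Broeck [26] use beam search. In the global setting, Bassan, Huang and Katz [2] prove that (2) is monotone, and supermodular under independence, and they analyze greedy methods on empirical distributions. The closest work is [14], which builds on the Kushilevitz–Mansour algorithm [16] and on the agnostic junta learner of Gopalan, Kalai and Klivans [10].

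Beyond product distributions, Heidari and Khardon [12] extend the Kushilevitz–Mansour algorithm to Bayesian networks. They learn DNF formulas and decision trees under tree networks in which each parent has a limited effect on its child. Chandrasekaran and Klivans [6] learn targets that are themselves juntas, under smoothed Markov random fields. Neither result selects an optimal feature set for an arbitrary classifier. For the related problem of choosing observations in a known graphical model, Krause and Guestrin [15] give exact algorithms on chains and prove hardness on polytrees. Mahalanabis and Štefankovič [18] give an approximation scheme for Gaussian models of bounded treewidth. In these works the objective decomposes along the model, whereas a black-box classifier can couple all features.

Information width is the branch-width of the mutual information function. Narasimhan and Bilmes [20] used the submodularity of this function to learn fully observed models of treewidth $t$ in time $d^{O(t)}$. Branch-width is fixed-parameter tractable for integer-valued connectivity functions [13]. Ours is real-valued and known only approximately, and we never compute a decomposition of small width.

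We borrow four techniques. Replacing a large piece with a small boundary by a few representatives is the idea behind protrusion reduction [5]. Lemma 4(a) is a weak regularity argument in the manner of [9]. Lemma 5 uses an entropy increment as in [24]. Lemma 7 derandomizes the sign-vector method of Svitkina and Fleischer [23] for submodular sparsest cut.

## 3 An Information-Theoretic Framework

Let $\mathcal D$ be any distribution on $\{0,\dots,c-1\}^d$, where $c,d\ge2$, and let $1\le k\le d$. Zero probabilities are allowed, so unequal alphabets are covered. We write $X\sim\mathcal D$, $Y=f(X)\in\{-1,+1\}$ and $\bar S=[d]\setminus S$. Entropy $H$ and mutual information $I$ are in nats, and $\mathrm{TV}(A,B)$ is the total variation distance between the laws of $A$ and $B$.

The explainer may query $f$. It may also call a *conditional sampler* [3], which takes an assignment $x_S$ of positive probability and returns a draw from $\mathcal D(\cdot\mid x_S)$. Each call has unit cost.

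Let $\mathsf{err}(K)$ be one minus (2). With $p_a^\pm=\mathbb P[X_K=a,Y=\pm1]$ and the convention $0/0=0$,

$$\mathsf{err}(K)=\sum_a\frac{2p_a^+p_a^-}{p_a^++p_a^-}=\frac12\Big(1-\mathbb E\big[\mathbb E[Y\mid X_K]^2\big]\Big).\tag{3}$$

### 3.1 Information Width

For $S\subseteq[d]$, define

$$\kappa(S)=I(X_S;X_{\bar S})=H(X_S)+H(X_{\bar S})-H(X).$$

This function is nonnegative, invariant under complementation, and submodular because entropy is.

**Lemma 1.** For all $S,T\subseteq[d]$, we have $\kappa(T\setminus S)\le\kappa(T)+\kappa(S)$ and

$$\kappa(T\cap S)+\kappa(T\setminus S)\le\kappa(T)+2\kappa(S).$$

*Proof.* Submodularity gives

$$\kappa(T\cap S)+\kappa(T\cup S)\le\kappa(T)+\kappa(S),\qquad \kappa(T\setminus S)+\kappa(T\cup\bar S)\le\kappa(T)+\kappa(S).$$

The second inequality implies the first claim. For the other claim, add the two and use $\kappa(T\cup S)+\kappa(T\cup\bar S)\ge\kappa(T)$. ∎

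A *feature tree* is a rooted binary tree with leaf set $[d]$. A *cluster* is the set of leaves under a node. Along a given tree, the *width* of $\mathcal D$ is the largest value of $\kappa(S)$ over clusters $S$. Its *rank* is the largest rank of the matrix $(\mathcal D(x_S,x_{\bar S}))_{x_S,x_{\bar S}}$ over clusters $S$. Minimizing over trees defines the *information width* and the *rank* of $\mathcal D$.

The treewidth of a Bayesian network is that of its moral graph. A *structured circuit of width $r$* is a smooth, structured-decomposable probabilistic circuit with at most $r$ gates per scope. That is, all scopes are clusters of one feature tree, input gates have a single feature as scope, sum gates add gates of equal scope, and product gates multiply two gates whose scopes are siblings.

**Lemma 2.**

(a) Any marginal of a Bayesian network with treewidth $t$ and at most $c$ values per node has rank at most $c^{t+1}$.

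(b) A structured circuit of width $r$ has rank at most $r$.

(c) If $\mathcal D_0$ has rank at most $r$ along a tree, then any $\mathcal D$ has width at most $\ln r+\mathrm{KL}(\mathcal D\|\mathcal D_0)$ along that tree.

Proofs omitted from this section are in Appendix A. The divergence in (c) need not be small. For instance, conditioning a model of rank $r$ on an arbitrary event of probability $1/100$ leaves its information width below $\ln r+5$.

### 3.2 Interchangeable Features

A *tuple in $T$* is a sequence of between $1$ and $k$ distinct elements of $T$. For tuples $K,K'$ in $T$ of equal length, let

$$\Delta_T(K,K')=\mathrm{TV}\big((X_K,X_{\bar T},Y),(X_{K'},X_{\bar T},Y)\big).$$

Define $\Delta^0_T$ in the same way with $Y$ omitted, and write $\Delta=\Delta_{[d]}$. Tuples that are close in $\Delta_T$ can be exchanged whichever features are chosen outside $T$.

**Lemma 3.** Let $T_1,\dots,T_m$ be disjoint sets that meet a tuple $K$. Obtain $K'$ by replacing, for each $j$, the subtuple $K_j$ of entries in $T_j$ with a tuple $K_j'$ in $T_j$ of the same length. Then, for every $B$ disjoint from all the $T_j$,

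$$\Delta(K,K')\le\sum_j\Delta_{T_j}(K_j,K'_j),\qquad \mathrm{TV}\big((X_K,X_B),(X_{K'},X_B)\big)\le\sum_j\Delta^0_{T_j}(K_j,K'_j).$$

Moreover, any two tuples of equal length satisfy $|\mathsf{err}(K)-\mathsf{err}(K')|\le2\Delta(K,K')$.

*Proof.* Make the replacements one at a time. At step $j$, the set $B$ and all other entries lie outside $T_j$. The vectors before and after the step are therefore images, under one map, of the two vectors compared by $\Delta_{T_j}$ or $\Delta^0_{T_j}$. Applying a map cannot increase total variation, and the triangle inequality gives both bounds.

The last claim follows from (3), because $2uv/(u+v)$ is nondecreasing and $2$-Lipschitz in each argument. ∎

For the analysis only, fix a feature tree, and let $w$ and $r$ be the width and rank of $\mathcal D$ along it. A *segment* is a set $S\setminus S'$, where $S$ is a cluster and $S'\subseteq S$ is a cluster or is empty. Let $N(\eta)\ge1$ be the least integer such that the tuples in every segment $C$ can be divided into at most $N(\eta)$ classes, each consisting of tuples of one length at pairwise $\Delta^0_C$-distance at most $\eta$. This number does not involve $f$, and it is bounded independently of $d$.

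**Lemma 4.** For $\eta\in(0,1)$:

(a) $\ln N(\eta)\le c^{O(k)}e^{O((w+1)/\eta)}$.

(b) $N(\eta)\le(c^kr/\eta)^{O(k(r^3+rc))}$.

The next lemma is our main structural result. It applies to every set $T$, including sets unrelated to the tree, and its bound is linear in $\kappa(T)$. These two properties will let the algorithm work with crude cuts.

**Lemma 5.** Let $\eta\in(0,1)$ and $F=32k^2N(\eta/(2k))/\eta^2$. For all $U\subseteq T\subseteq[d]$, there is a set $R\subseteq U$ with

$$|R|\le F\cdot(\kappa(T)+1)$$

such that every tuple in $U$ is within $\Delta_T$-distance $\eta$ of a tuple in $R$.

*Proof.* Put $V=(X_{\bar T},Y)$. Since $Y$ is binary, $I(X_T;V)\le\kappa(T)+1$.

*Replacing $V$ by a few features.* Start with $B=\varnothing$. While some tuple $K$ in $T$ has $I(X_K;V\mid X_B)>\eta^2/8$, add its entries to $B$. Each step raises $I(X_B;V)$ by more than $\eta^2/8$. The process therefore stops with

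$$|B|\le\beta:=8k(\kappa(T)+1)/\eta^2.$$

Draw $\tilde V$ from the law of $V$ given $X_B$, conditionally independently of $X$. The divergence between the laws of $(X_K,X_B,V)$ and $(X_K,X_B,\tilde V)$ is $I(X_K;V\mid X_B)$. By Pinsker's inequality, these laws are at distance at most $\eta/4$ for every tuple $K$ in $T$. The channel from $X_B$ to $\tilde V$ does not depend on $K$. Hence, for tuples $K,K'$ in $T$ of equal length,

$$\Delta_T(K,K')\le\eta/2+\mathrm{TV}\big((X_K,X_B),(X_{K'},X_B)\big).\tag{4}$$

*Cutting the tree at $B$.* We claim that $[d]\setminus B$ is a disjoint union of at most $2|B|+1$ segments. If $B$ is empty, take the single segment $[d]$. Otherwise, group the clusters that meet $B$ according to their intersection with $B$. Each group is a path in the tree. Its lowest node is either a leaf in $B$ or a node both of whose children meet $B$, so there are $2|B|-1$ groups.

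Assign to each group the difference between its largest and smallest clusters. This segment avoids $B$. It contains a feature $i\notin B$ exactly when the lowest ancestor of $i$ that meets $B$ belongs to the group. This proves the claim.

*Choosing representatives.* In each of these segments, take the classes defining $N(\eta/(2k))$. From each class that contains a tuple in $U$, select one such tuple. Let $R$ consist of $B\cap U$ and all entries of selected tuples. Then

$$|R|\le\beta+3\beta kN(\eta/(2k))\le F\cdot(\kappa(T)+1).$$

Given a tuple $K$ in $U$, keep its entries in $B$, and replace its subtuple in each segment with the selected tuple of the same class. This gives a tuple $K'$ in $R$. At most $k$ segments are involved, so Lemma 3 bounds the last term of (4) by $\eta/2$. ∎

### 3.3 Estimation from Conditional Samples

The algorithm needs the following primitives, which are available for every distribution.

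**Lemma 6.** Let $\xi,\delta_0\in(0,1)$. Each task below can be performed with failure probability at most $\delta_0$, in time $\mathrm{poly}(d,c^k,1/\xi,\ln(1/\delta_0))$.

(a) Estimate a given $\kappa(S)$, $\Delta_T(K,K')$ or $\mathsf{err}(K)$ within $\xi$.

(b) Given $a\in[-1,1]^d$, find a set $S$ that minimizes $\kappa(S)-\sum_{i\in S}a_i$ within $1/2$.

We call an invocation of this lemma *accurate* if it meets its guarantee.

## 4 A Split-and-Prune Explanation Algorithm

The explainer maintains a set $U$ of *active* features, which remain eligible for the explanation, and a size parameter $s$, always a power of $2^{16}$. Each round partitions $[d]$ into parts with at most $s$ active features each, and then deactivates most features. Inactive features remain part of the distribution. For large $d$, the value of $s$ will be about $d^{1/k}$, so all tuples of active features within a part can be enumerated.

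### 4.1 Feature Partitioning

**Procedure Split$(U,s)$.** Start with the partition $\{[d]\}$. While some part $T$ has $|T\cap U|>s$:

1. Choose $W\subseteq T\cap U$ of size $s$. Index the columns of the Sylvester–Hadamard matrix of order $s$ by $W$. For each of its $s-1$ nonconstant rows $\chi$, define
$$\chi(S)=\sum_{i\in S\cap W}\chi_i,\qquad G_\chi(S)=\kappa(S)-s^{-1/4}\chi(S).$$
2. For each $\chi$, minimize $G_\chi$ over $S\subseteq[d]$ within $1/2$, and estimate the value of the set found within $1/4$.
3. If some set $S$ has estimated value at most $-5/4$, replace $T$ with $T\cap S$ and $T\setminus S$. Otherwise, fail.

Return the final partition $\mathcal P$.

**Lemma 7.** Suppose $|U|>s$ and all invocations are accurate. Then Split makes fewer than $d$ splits, and any partition it returns satisfies

$$\sum_{T\in\mathcal P}(\kappa(T)+1)\le2s^{-1/4}|U|\log_2d.\tag{5}$$

If $s\ge(3w+6)^4$, it does not fail.

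*Proof.* Each nonconstant row sums to zero. Hence $\chi(\bar S)=-\chi(S)$ and $|\chi(S)|\le\min(|W\cap S|,|W\setminus S|)$.

An accepted set has $G_\chi(S)\le-1$. If $\mu$ is the smaller number of active features in the two new parts, it follows that

$$\kappa(S)+1\le s^{-1/4}\mu.$$

In particular, both parts contain active features, which bounds the number of splits. By Lemma 1, the split raises the left side of (5) by at most $2\kappa(S)+1\le2s^{-1/4}\mu-1$. That side starts at $1$, and at least one split occurs. Each active feature is on the smaller side at most $\log_2d$ times, so the values of $\mu$ sum to at most $|U|\log_2d$. This proves (5).

For the last claim, walk down the feature tree, always entering a child with the most elements of $W$. The first cluster $S$ with $a:=|S\cap W|\le2s/3$ has $a\ge s/3$. Orthogonality of the rows gives

$$\sum_\chi\chi(S)^2=sa-a^2\ge2s^2/9.$$

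So some nonconstant row has $|\chi(S)|\ge\sqrt s/3$. For this row, either $S$ or $\bar S$ has value at most $w-s^{1/4}/3\le-2$. Step 2 then finds a set of value at most $-3/2$, whose estimate is at most $-5/4$. ∎

### 4.2 Feature Pruning and Subset Selection

By Lemma 5 and (5), a small fraction of $U$ can represent all of $U$. Lemma 5 does not identify that fraction, because its proof uses the tree. Choosing an arbitrary substitute for each tuple is not enough, since the substitutes could together use every feature. Instead, we protect substitutes for tuples that have few disjoint ones, and let a random sample serve the other tuples.

**Procedure Prune$(U,\mathcal P,s,\eta)$.** Put $q=s^{1/8}$ and $p=s^{-1/(16k)}$.

1. For each $T\in\mathcal P$, estimate $\Delta_T$ within $\eta$ on all pairs of tuples of equal length in $U\cap T$. For each such tuple $K$, let $\mathcal N(K)$ consist of $K$ and all tuples at estimated distance at most $2\eta$ from it.
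2. Set $U_0=\varnothing$ and repeat the following. For each $K$ from step 1, greedily build a maximal family $\mathcal M(K)\subseteq\mathcal N(K)$ of tuples that are pairwise disjoint outside $U_0$. Call $K$ *deficient* if $|\mathcal M(K)|<q$ and no member of $\mathcal N(K)$ lies in $U_0$. If no tuple is deficient, go to step 3. Otherwise, pick a deficient $K$ and add all entries of all members of $\mathcal M(K)$ to $U_0$.
3. Make up to $\lceil4\ln(1/\delta_0)\rceil$ trials. In each, form $U'$ by adding each element of $U$ to $U_0$ independently with probability $p$. Return $U'$ if $|U'|\le3p|U|$ and every $\mathcal N(K)$ has a member in $U'$. If no trial succeeds, fail.

Each iteration of step 2 enlarges $U_0$, so that step terminates.

**Lemma 8.** Suppose all estimates are accurate. If Prune returns $U'$, then every tuple in $U$ is within $\Delta$-distance $3k\eta$ of a tuple in $U'$. If $\mathcal P$ satisfies (5) and $s\ge(2kF\log_2d)^{16}$, with $F$ as in Lemma 5, then Prune fails with probability at most $\delta_0$.

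*Proof.* Members of $\mathcal N(K)$ are at true distance at most $3\eta$ from $K$. A tuple in $U$ meets at most $k$ parts, so the first claim follows from Lemma 3.

For the second claim, apply Lemma 5 to $U\cap T\subseteq T$ for each part $T$, and let $R$ be the union of the resulting sets. By (5),

$$|R|\le2Fs^{-1/4}|U|\log_2d.$$

Every $\mathcal N(K)$ has a member in $R$, because it contains all tuples in $U\cap T$ at true distance at most $\eta$ from $K$.

Consider an iteration of step 2 that picks $K$, and let $K'\in\mathcal N(K)$ lie in $R$. Since $K$ is deficient, $K'$ has an entry outside $U_0$. By maximality, $K'$ either belongs to $\mathcal M(K)$ or shares an entry outside $U_0$ with one of its members. In both cases, the iteration adds a new element of $R$ to $U_0$. There are thus at most $|R|$ iterations, and

$$|U_0|\le qk|R|\le2kFs^{-1/8}|U|\log_2d\le s^{-1/16}|U|\le p|U|.$$

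After step 2, each $\mathcal N(K)$ has a member in $U_0$, or has $q$ members that are pairwise disjoint outside $U_0$. In the latter case, a trial includes none of them with probability at most $(1-p^k)^q\le\exp(-s^{1/16})$. There are at most $2d^k$ tuples, and $s^{1/16}\ge64k\log_2d$. So the probability that some $\mathcal N(K)$ is missed is at most $1/4$.

By Markov's inequality, a trial adds more than $2p|U|$ elements with probability at most $1/2$. Each trial therefore succeeds with probability at least $1/4$, and all trials fail with probability at most $\delta_0$. ∎

---

**Algorithm 1: Split-and-Prune Explainer**

**Input:** query access to $f$, a conditional sampler for $\mathcal D$, and $k,\epsilon,\delta$.

1. Set $\eta=\epsilon/(384k^3)$, $\delta_0=\delta/(256d^{2k+2})$ and $U=[d]$. Let $s$ be the least power of $2^{16}$ with $s\ge\max(d^{1/k},3^{32k})$.
2. While $|U|>s$, run Split$(U,s)$ and then Prune$(U,\mathcal P,s,\eta)$. If either fails, set $s\leftarrow2^{16}s$. Otherwise, set $U\leftarrow U'$.
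3. Estimate $\mathsf{err}(K)$ within $\epsilon/4$ for every $K\subseteq U$ with $|K|\le k$. Return a set with the smallest estimate.

---

**Theorem 1.** Let $\mathcal D$ be any distribution on $\{0,\dots,c-1\}^d$, with information width $w$ and rank $r$. Let $f$ be any binary classifier, and let $\epsilon,\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 1 returns a set $K$ of size at most $k$ with

$$\mathsf{err}(K)\le\min_{|K'|\le k}\mathsf{err}(K')+\epsilon,$$

and does so in time $\Gamma\cdot\mathrm{poly}(d,\ln(1/\delta))$. The degree of the polynomial is an absolute constant, and

$$\Gamma=\min\Big\{\exp\!\big(c^{O(k)}e^{O(k^4(w+1)/\epsilon)}\big),\ (c^kr/\epsilon)^{O(k^2(r^3+rc))}\Big\}.$$

*Proof.* *Number of rounds.* A successful round multiplies $|U|$ by at most

$$3s^{-1/(16k)}\le s^{-1/(32k)}\le d^{-1/(32k^2)}.$$

Hence there are at most $32k^2$ successful rounds. There are at most $\log_2d$ failed rounds, since each increases $s$ and the loop requires $s<d$.

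*Confidence.* Fix any feature tree. Let $w'$ be the width along it, let $F$ be as in Lemma 5 for this tree, and put

$$s^*=\max\{d^{1/k},\ 3^{32k},\ (3w'+6)^4,\ (2kF\log_2d)^{16}\}.$$

A *fault* is an inaccurate invocation of Lemma 6, or a failure of Prune when $s\ge s^*$. Up to the first fault, each round has at most $2d^2+4d^{2k}+1$ opportunities for one, and step 3 has at most $3d^k$. The total is at most $256d^{2k+2}$. By Lemmas 6–8, each opportunity produces a first fault with conditional probability at most $\delta_0$. So with probability at least $1-\delta$ there is no fault, which we now assume.

*Accuracy.* By Lemma 8 and the triangle inequality, every tuple $K$ in $[d]$ has a counterpart $K'$ in the final set $U$ with

$$\Delta(K,K')\le32k^2\cdot3k\eta=\epsilon/4.\tag{6}$$

By Lemma 3, $U$ contains a set of size at most $k$ whose error is within $\epsilon/2$ of optimal. Step 3 loses at most another $\epsilon/2$.

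*Running time.* No round fails once $s\ge s^*$, so $s\le2^{16}s^*$ throughout. A round handles at most $d$ parts, each with at most $2s^k$ tuples of active features. The total time is therefore polynomial in $d$, $(2^{16}s^*)^k$, $c^k$, $1/\epsilon$ and $\ln(1/\delta)$. The inequality $(\ln d)^m\le m!\,d$ gives $(\log_2d)^{16k}\le(32k)^{16k}d$. Consequently,

$$(2^{16}s^*)^k\le d\cdot\big(2^k(w'+2)F\big)^{O(k)}.$$

The algorithm does not depend on the tree, so we may choose the one giving the better bound. A tree of width $w$ and Lemma 4(a) give the first expression for $\Gamma$. A tree of rank $r$ has $w'\le\ln r$ by Lemma 2(c), and Lemma 4(b) gives the second. ∎

When a model is supplied, the sampler can be implemented by exact inference. For networks, use the junction tree algorithm on a decomposition of width $O(t+1)$ [7]. For circuits, marginals are computed in one pass. Lemma 2 then answers the question of [14] as follows.

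**Corollary 1.** Suppose $\mathcal D$ is given by a model of description size $m$, and $f$ is a black box. An $\epsilon$-optimal global explanation can be found with probability $1-\delta$ in time:

- $(2/\epsilon)^{k^3c^{O(t+1)}}\mathrm{poly}(m,\ln(1/\delta))$, for a Bayesian network of treewidth $t$ with at most $c$ values per node, where any nodes may be latent;
- $(c^kr/\epsilon)^{O(k^2(r^3+rc))}\mathrm{poly}(m,\ln(1/\delta))$, for a structured circuit of width $r$.

Property (6) preserves the whole joint law of the chosen features and the label, so it also applies to other objectives.

**Corollary 2.** With the access of Theorem 1, each of the following can be found with probability $1-\delta$.

(a) A $k$-junta whose disagreement with $f$ is within $\epsilon$ of that of the best $k$-junta, within the time bound of Theorem 1.

(b) Given $x$ and $\rho\in(0,1]$, a set of size at most $k$ whose local relevance (1) is at most $\epsilon$ below that of every $K$ with $|K|\le k$ and $\mathbb P[X_K=x_K]\ge\rho$. The time bound is that of Theorem 1 with $\epsilon\rho$ in place of $\epsilon$.

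*Proof.* (a) By (6), the predictors $h(X_K)$ and $h(X_{K'})$ have errors within $\epsilon/4$ of each other, for every $h$. So it suffices to minimize empirical error over $k$-juntas on $U$, using $O((c^k+k\ln d+\ln(1/\delta))/\epsilon^2)$ samples.

(b) Rename the values of each feature so that $x=0$, and run steps 1–2 with accuracy $\epsilon\rho$. By (6), each competing $K$ has a counterpart $K'$ in $U$ with $\mathbb P[X_{K'}=0]\ge3\rho/4$ and local relevance within $\epsilon/2$ of that of $K$. Estimate $\mathbb P[X_{K'}=0]$ within $\rho/8$ for all $K'\subseteq U$ of size at most $k$, and keep the sets whose estimate is at least $5\rho/8$. Estimate their local relevance within $\epsilon/4$ and return the best. ∎

## 5 Hardness Results

We assume that no bounded-error randomized algorithm decides $k$-Clique in time $\Phi(k)\,\mathrm{poly}(n)$, for any function $\Phi$. The distributions below have explicitly listed supports of polynomial size. Exact inference and conditional sampling are thus easy, and the hardness lies in selecting the features.

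**Theorem 2.** Under this assumption, no algorithm running in time $\Phi(k)\,\mathrm{poly}(d)$ finds $\epsilon$-optimal global explanations with probability $9/10$ in any of the following settings, all with binary variables:

(a) $\epsilon=1/4$, and $\mathcal D$ is a fully observed Bayesian network of treewidth $O(\ln\ln d)$.

(b) $\mathcal D$ has information width at most $\gamma\ln\ln d$, where $\gamma>0$ is any constant and $\epsilon>0$ depends only on $\gamma$.

(c) $\epsilon=1/4$, and $\mathcal D$ is a marginal of a polynomial-size Bayesian network with a planar moral graph.

*Proof.* Given $v_1,\dots,v_n,b\in\mathbb F_2^m$, it is $\mathsf W[1]$-hard to decide whether $b$ is a sum of at most $k$ of the $v_i$ [8]. By adding zero vectors, we may assume that $n\ge\max(m,2^{2^k})$ and that $n$ exceeds any fixed constant. Let $t$ be the least integer with $2^t\ge2^{k+7}k\ln n$. Then $t=O(\ln\ln n)$.

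(a) Draw independent uniform vectors $u_z\in\mathbb F_2^m$ for $z\in\{0,1\}^t$, and fix them. The $d=t+n$ features are the bits of a uniform $Z\in\{0,1\}^t$ and the values $\langle u_Z,v_i\rangle$. This is a Bayesian network of treewidth $t$ with tables of polynomial size. The classifier reads $Z$ and outputs $Y=(-1)^{\langle u_Z,b\rangle}$.

If $b$ is a sum of at most $k$ vectors, the corresponding features determine $Y$, so the optimal error is $0$.

Otherwise, let $J$ be any set of at most $k$ features, and put $\theta_J=\mathbb E[Y\prod_{i\in J}(-1)^{X_i}]$. The sum of $b$ and the vectors named in $J$ is nonzero. So, over the choice of the $u_z$, the number $\theta_J$ is an average of $2^t$ independent uniform signs. By Hoeffding's inequality, $|\theta_J|>2^{-k/2}/4$ has probability at most $2n^{-4k}$. There are at most $n^{2k}$ sets $J$, so with probability at least $9/10$ none exceeds this bound. In that case, Cauchy–Schwarz and Parseval give, for every $|K|\le k$,

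$$\mathbb E\big[\mathbb E[Y\mid X_K]^2\big]\le\sum_a|p_a^+-p_a^-|\le\Big(\sum_{J\subseteq K}\theta_J^2\Big)^{1/2}\le\frac14.$$

By (3), every explanation has error at least $3/8$. We can compute the error of the returned set by enumerating $Z$, and this distinguishes the two cases.

(b) Add a feature $Z_0$ that equals $1$ with constant probability $\alpha$. When $Z_0=1$, generate the features and label as in (a). When $Z_0=0$, set all features to $0$ and $Y=1$. Every cut has $\kappa(S)\le H(X)\le1+\alpha t$. This is at most $\gamma\ln\ln d$ if $\alpha$ is small enough in terms of $\gamma$ and $n$ is large.

In a positive instance, $Y$ is still the parity of at most $k$ features. In a negative instance, (3) and Jensen's inequality give $\mathsf{err}(K)\ge\mathsf{err}(K\cup\{Z_0\})\ge3\alpha/8$. Take $\epsilon=\alpha/4$.

(c) The features in (a) are computed from $Z$ by a polynomial-size Boolean circuit of fan-in two. Crossover gadgets make it planar with polynomial overhead [19]. Place a copy gate after each two-input gate, so that the latter has degree three. Its two input wires are then consecutive around it, and the edge joining its parents can be drawn alongside them without crossings. Treating the auxiliary gates as latent nodes gives the required network. ∎

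In particular, the dependence on treewidth or information width in Section 4 cannot be improved to $\Phi(k,c,\epsilon)\,2^{2^{o(t)}}$ or $\Phi(k,c,\epsilon)\,2^{2^{o(w)}}$.

Call a family of distributions *tractable* if, given a conditional sampler, $\epsilon$-optimal explanations can be found with probability $9/10$ in time $\Phi(k,c,\epsilon)\,\mathrm{poly}(d)$.

**Corollary 3.** Under the same assumption:

(a) Every family of information width $o(\ln\ln d)$ is tractable. For every $\gamma>0$, the family of all distributions of information width at most $\gamma\ln\ln d$ is not.

(b) Let $\mathcal G$ be a minor-closed graph class. The marginals of Bayesian networks with at most $c$ values per node and moral graph in $\mathcal G$ form a tractable family if and only if $\mathcal G$ has bounded treewidth.

*Proof.* (a) If $w=o(\ln\ln d)$, then $\Gamma\le d$ once $d$ exceeds a function of $k,c,\epsilon$. For smaller $d$, the value of $\Gamma$ is bounded in terms of these parameters. The negative claim is Theorem 2(b).

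(b) Bounded treewidth suffices by Lemma 2 and Theorem 1. A minor-closed class of unbounded treewidth contains all planar graphs [22], so Theorem 2(c) applies to it. ∎

## 6 Limitations and Perspectives

Near-optimal global explanations remain fixed-parameter tractable under strong and unknown dependencies, provided the information width is small. We note three limitations.

First, the result concerns complexity. Its constants are far too large for direct use, and we report no experiments. For product distributions, the bound of [14] is better than ours. Our lower bounds settle the form of the dependence on width, but not the dependence on $k$ or $\epsilon$.

Second, the explainer needs conditional samples or a model that provides them. Ordinary samples are unlikely to suffice. Take uniform examples labeled by a noisy $k$-sparse parity, split each label into $k+1$ random XOR shares, and append the shares as features. Let $f$ be the XOR of the shares. This distribution has rank at most $2$, and the hidden parity set is the only set of at most $k$ features with error below $1/2$. An explainer using ordinary samples would therefore learn sparse noisy parities, for which no fixed-parameter algorithm is known.

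Third, information width does not capture every form of simple dependence. A weakly coupled grid has large width, yet it is far from the deterministic networks of Theorem 2. Finding one condition that covers both weak dependence and small width is an open problem.

## References

[1] M. Arenas, P. Barceló, M. Romero, B. Subercaseaux. On computing probabilistic explanations for decision trees. *NeurIPS*, 2022.

[2] S. Bassan, X. Huang, G. Katz. Unifying formal explanations: a complexity-theoretic perspective. *ICLR*, 2026. arXiv:2602.18160.

[3] R. Bhattacharyya, S. Chakraborty. Property testing of joint distributions using conditional samples. *ACM Trans. Comput. Theory*, 2018.

[4] G. Blanc, J. Lange, L.-Y. Tan. Provably efficient, succinct, and precise explanations. *NeurIPS*, 2021.

[5] H. Bodlaender, F. Fomin, D. Lokshtanov, E. Penninkx, S. Saurabh, D. Thilikos. (Meta) kernelization. *J. ACM*, 2016.

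[6] G. Chandrasekaran, A. Klivans. Learning juntas under Markov random fields. arXiv:2506.00764, 2025.

[7] A. Darwiche. *Modeling and Reasoning with Bayesian Networks*. Cambridge University Press, 2009.

[8] R. Downey, M. Fellows, A. Vardy, G. Whittle. The parametrized complexity of some fundamental problems in coding theory. *SIAM J. Comput.*, 1999.

[9] A. Frieze, R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 1999.

[10] P. Gopalan, A. Kalai, A. Klivans. Agnostically learning decision trees. *STOC*, 2008.

[11] L. Grasedyck. Hierarchical singular value decomposition of tensors. *SIAM J. Matrix Anal. Appl.*, 2010.

[12] M. Heidari, R. Khardon. Learning DNF through generalized Fourier representations. *COLT*, 2025. arXiv:2506.01075.

[13] T. Korhonen, S. Oum. Branch-width of connectivity functions is fixed-parameter tractable. arXiv:2601.04756, 2026.

[14] F. Koriche, L. Bounia. Learning global probabilistic explanations. *NeurIPS*, 2026. arXiv:2611.29493.

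[15] A. Krause, C. Guestrin. Optimal value of information in graphical models. *JAIR*, 2009.

[16] E. Kushilevitz, Y. Mansour. Learning decision trees using the Fourier spectrum. *SIAM J. Comput.*, 1993.

[17] L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, 1983.

[18] S. Mahalanabis, D. Štefankovič. Subset selection for Gaussian Markov random fields. Preprint, 2012.

[19] W. McColl. Planar crossovers. *IEEE Trans. Comput.*, 1981.

[20] M. Narasimhan, J. Bilmes. PAC-learning bounded tree-width graphical models. *UAI*, 2004.

[21] M. Ribeiro, S. Singh, C. Guestrin. Anchors: high-precision model-agnostic explanations. *AAAI*, 2018.

[22] N. Robertson, P. Seymour. Graph minors V: excluding a planar graph. *J. Combin. Theory Ser. B*, 1986.

[23] Z. Svitkina, L. Fleischer. Submodular approximation: sampling-based algorithms and lower bounds. *SIAM J. Comput.*, 2011.

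[24] T. Tao. Szemerédi's regularity lemma revisited. *Contrib. Discrete Math.*, 2006.

[25] S. Wäldchen, J. Macdonald, S. Hauch, G. Kutyniok. The computational complexity of understanding binary classifier decisions. *JAIR*, 2021.

[26] E. Wang, P. Khosravi, G. Van den Broeck. Probabilistic sufficient explanations. *IJCAI*, 2021.

[27] H. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 1968.

[28] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## A Technical Appendix: Proofs and Algorithmic Details

### A.1 Information Width

**Proof of Lemma 2.** (a) Take a tree decomposition of the moral graph with bags of size at most $t+1$. After duplicating bags, we may assume that it is rooted and binary, and that each feature has its own leaf whose bag contains it. Removing branches without such leaves and suppressing nodes with one child gives a feature tree.

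For a cluster $S$, the vectors $X_S$ and $X_{\bar S}$ are conditionally independent given the bag at the corresponding node. Their joint probability matrix is thus a sum of at most $c^{t+1}$ matrices of rank one.

(b) Fix a cluster $S$. By induction toward the output, every gate whose scope contains $S$ computes a sum $\sum_g g(x_S)h_g(x_{\bar S})$, where $g$ ranges over the gates of scope $S$. There are at most $r$ such gates.

(c) Fix a cluster $S$. Under $\mathcal D_0$, the conditional laws of $X_S$ given $x_{\bar S}$ span a space of dimension at most $r$. Among these laws, choose a basis of maximum volume, and let $Q$ be its average. By Cramer's rule, every conditional law is a combination of the basis with coefficients in $[-1,1]$. It is therefore at most $rQ$ pointwise.

Hence $\mathcal D_0\le r\,Q\otimes Q'$, where $Q'$ is the marginal of $\mathcal D_0$ on $\bar S$. Mutual information is the least divergence to a product across the cut, so

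$$\kappa(S)\le\mathrm{KL}(\mathcal D\|Q\otimes Q')\le\mathrm{KL}(\mathcal D\|\mathcal D_0)+\ln r.\qquad∎$$

### A.2 Interchangeable Features

**Proof of Lemma 4(a).** Fix a segment $C$, and put $A=X_C$ and $V=X_{\bar C}$. Lemma 1 gives $I(A;V)\le2w$. On the product of the two supports, let

$$L(a,v)=\frac{\mathbb P[A=a,V=v]}{\mathbb P[A=a]\,\mathbb P[V=v]}.$$

Under the joint law, $\ln L$ has mean at most $2w$. Its negative part has mean at most $1/e$, since $u\ln(1/u)\le1/e$. With $M=e^{(4w+2)/\eta}$, Markov's inequality gives $\mathbb P[L>M]\le\eta/2$.

Define an operator from $L^2(A)$ to $L^2(V)$ by

$$(\Lambda h)(v)=\sum_a\mathbb P[A=a]\,L(a,v)\,\mathbb I[L(a,v)\le M]\,h(a).$$

Since $L$ has mean $1$ under the product of the marginals, the squared Hilbert–Schmidt norm of $\Lambda$ is at most $M$. Put $m=c^k$ and $\theta=\eta/(4\sqrt m)$. Let $\Pi$ project onto the right singular vectors with singular values above $\theta$. Then $\Pi$ has rank at most $M/\theta^2$, and $\|\Lambda-\Lambda\Pi\|\le\theta$.

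Fix a tuple length. For a tuple $K$ in $C$ and an assignment $b$, let $h_{K,b}=\mathbb I[X_K=b]$, so that $\sum_b\|h_{K,b}\|_2^2=1$. The vector $(\Pi h_{K,b})_b$ lies in a Euclidean unit ball of dimension at most $mM/\theta^2$. This ball can be covered by $(3\sqrt M/\theta)^{mM/\theta^2}$ balls of radius $\theta/\sqrt M$. Classify each tuple by the first ball containing its vector.

Let $K,K'$ be in one class, and put $g_b=h_{K,b}-h_{K',b}$. Then

$$\Big(\sum_b\|\Lambda g_b\|_2^2\Big)^{1/2}\le\sqrt M\cdot\frac{2\theta}{\sqrt M}+2\theta=4\theta,$$

and Cauchy–Schwarz gives $\sum_b\|\Lambda g_b\|_1\le4\theta\sqrt m=\eta$.

The measure $(b,v)\mapsto\mathbb P[V=v](\Lambda h_{K,b})(v)$ is the law of $(X_K,V)$ with mass at most $\eta/2$ removed, and likewise for $K'$. The two laws are therefore at $\ell_1$-distance at most $2\eta$. That is, $\Delta_C^0(K,K')\le\eta$. Summing over lengths gives

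$$N(\eta)\le k\,(3\sqrt M/\theta)^{mM/\theta^2},$$

which implies the stated bound. ∎

**Proof of Lemma 4(b).** We use three standard facts.

1. *Hierarchical Tucker form* [11]. Suppose the modes of a tensor label the leaves of a tree whose internal nodes have degree three, and its flattening along every edge has rank at most $r$. Then the tensor is the contraction of one $r\times r\times r$ array per internal node and one matrix with $r$ columns per leaf.
2. *Auerbach's lemma.* Every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one.
3. *Warren's bound* [27], in its form allowing zero signs. A family of $m$ real polynomials of degree at most $\ell\ge1$ in $\nu$ variables has at most $(8e\ell m)^\nu$ sign patterns.

Fix a segment $C=S\setminus S'$ and a length $j\le k$. Let $\mathcal V_1$ be the span of the functions $x_{\bar S}\mapsto\mathcal D(x_S,x_{\bar S})$. Let $\mathcal V_2$ be the span of the functions $x_{S'}\mapsto\mathcal D(x_{S'},x_{\overline{S'}})$. Both have dimension at most $r$. For each tuple $K$ in $C$ of length $j$, the law $P_K$ of $(X_K,X_{\bar S},X_{S'})$ belongs to

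$$E=(\mathbb R^c)^{\otimes j}\otimes\mathcal V_1\otimes\mathcal V_2,\qquad n:=\dim E\le c^kr^2.$$

Take the subtree under $S$, attach a leaf for $\bar S$ to its root, and contract the subtree under $S'$ to a leaf. If $S'$ is empty, omit that leaf and its one-dimensional mode. Keep only the paths connecting these leaves and the entries of $K$, and suppress nodes of degree two. The resulting tree has at most $j$ internal nodes, and is one of at most $(2k)^k$ leaf-labeled trees.

Each edge flattening of $P_K$ arises from the matrix of a cluster by summing rows and summing columns, so it has rank at most $r$. By fact 1, $P_K$ lies in the image of a polynomial map $\mathbb R^\nu\to E$ determined by the labeled tree. This map has degree at most $4k$, and we may take $\nu=3k(r^3+rc)$.

Give $E$ the $\ell_1$ norm and choose an Auerbach basis. The coordinates of every $P_K$ lie in $[-1,1]$. Place $O(n/\eta)$ thresholds in this interval, including its endpoints, with spacing at most $\eta/n$. Classify tuples by how each coordinate of $P_K$ compares with each threshold. Two laws in one class are at $\ell_1$-distance at most $\eta$.

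For each labeled tree, the class is determined by the signs of $O(n^2/\eta)$ polynomials of degree at most $4k$ in $\nu$ variables. Fact 3 gives

$$N(\eta)\le k\,(2k)^k\,\big(O(kn^2/\eta)\big)^\nu=(c^kr/\eta)^{O(k(r^3+rc))}.\qquad∎$$

### A.3 Estimation from Conditional Samples

**Proof of Lemma 6.** (a) The error $\mathsf{err}(K)$ is the mean of an indicator that can be sampled as in (2), so Hoeffding's inequality applies.

By the chain rule, $\kappa(S)$ is a signed sum of $2d$ terms of the form $H(X_i\mid X_A)$. To estimate one, draw $x\sim\mathcal D$, draw $n$ samples conditioned on $x_A$, and compute the entropy of the empirical law $\hat\pi$ of feature $i$. If $\pi$ is the true conditional law, the bias is

$$H(\pi)-\mathbb E H(\hat\pi)=\mathbb E\,\mathrm{KL}(\hat\pi\|\pi)\le\mathbb E\,\chi^2(\hat\pi\|\pi)\le c/n.$$

The statistic lies in $[0,\ln c]$. Taking $n\ge4dc/\xi$ and averaging polynomially many repetitions estimates each term within $\xi/(2d)$.

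Similarly, $\Delta_T(K,K')$ is the mean, over $x\sim\mathcal D$, of the distance between the laws of $(X_K,Y)$ and $(X_{K'},Y)$ given $x_{\bar T}$. These laws have at most $2c^k$ atoms. Replacing both with their empirical versions on $n$ conditional samples changes the distance by at most $\sqrt{2c^k/n}$ in expectation. Take $n\ge8c^k/\xi^2$ and average again.

(b) The function $G(S)=\kappa(S)-\sum_{i\in S}a_i$ is submodular, vanishes on $\varnothing$, and has increments of magnitude at most $1+\ln c$. Its Lovász extension $\hat G$ is convex on $[0,1]^d$ and has the same minimum as $G$ [17]. Sorting the coordinates of a point $y$ in decreasing order gives a chain of $d+1$ sets. The value $\hat G(y)$ is a convex combination of the values of $G$ on this chain, and their successive differences form a subgradient at $y$.

Run projected subgradient descent for $\tau$ steps, estimating each chain value within $\xi'=1/(32d)$ by part (a). Let $y_j$ be the iterates and $\tilde g_j$ the estimated subgradients. The regret bound of [28] holds for arbitrary bounded vectors, so for every $y\in[0,1]^d$,

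$$\frac1\tau\sum_j\langle\tilde g_j,y_j-y\rangle=O\!\Big(\frac{d\ln c}{\sqrt\tau}\Big).$$

Choose $\tau=O(d^2\ln^2c)$ so that this is at most $1/8$. Each $\tilde g_j$ is within $2d\xi'=1/16$ of a true subgradient in $\ell_1$. Hence some iterate has $\hat G(y_j)\le\min G+3/16$, and some set in its chain has value at most $\min G+3/16$.

The chain set with the smallest estimate therefore has value at most $\min G+3/16+2\xi'<\min G+1/2$. Running each estimate with failure probability $\delta_0/((d+1)\tau)$ completes the proof. ∎
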